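# Using the Parity of Feedback Loops to Compare Just-Identified Path Diagrams

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A linear structural equation model (SEM) with as many free parameters as there are variances and covariances is usually expected to reproduce whatever covariance matrix it is given. The simplest such models have no latent variables and exactly one edge (→, ←, or ↔) between each pair of variables. We call their path diagrams **complete**.

Complete diagrams over the same variables agree in all of the features that Spirtes, Richardson, Meek, Scheines and Glymour (1998) use to compare models. They have the same adjacencies, no unshielded colliders, no d-separation relations, and zero degrees of freedom. For directed acyclic graphs, such agreement implies covariance equivalence (their Theorems 3 and 4). Their Figure 2, which involves latent variables, shows that it does not do so in general. In this paper we construct examples, all of them complete diagrams, that show what a more general criterion would have to do. We compare models up to closure, so two diagrams that both fit almost every covariance matrix count as equivalent.

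We consider three questions.

• Which complete diagrams fit almost every covariance matrix? The acyclic ones are known to. Suppose that the directed edges, ignoring their directions, form no cycle of length less than seven. We show that it then suffices for an odd number of sets of directed edges to enter each variable as often as they leave it. We prove the converse for diagrams built from chains of four edges, provided that in each feedback block one edge lies on every loop. Such a diagram fits almost every covariance matrix *if and only if each block has an even number of feedback loops*.

• When two diagrams are equivalent, how hard is it to translate the parameters of one into those of the other? For directed acyclic graphs, arithmetic is enough. We give complete diagrams on n variables that are equivalent to a directed acyclic graph, but for which every algebraic translation must at some step solve an equation of degree $2^{\Omega(n)}$.

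• Can one tell whether replacing a single directed edge by a correlated error preserves equivalence? We show that this is NP-hard under randomized reductions, even for complete diagrams in which each variable has at most two parents and two children.

Section 2 describes these problems and the earlier work on them. Section 3 states the parity theorems, and section 4 derives the two lower bounds. The proofs are in section 6.

## 2. Problems in Comparing Just-Identified Models

A SEM with path diagram G has equations $X=\Lambda X+\varepsilon$. The coefficient $\Lambda_{vu}$ is zero unless G contains u → v. The error covariance matrix is positive definite, and its entry for distinct u and v is zero unless G contains u ↔ v. As in Spirtes et al. (1998), the only further requirement is that there be a reduced form, i.e. that $I-\Lambda$ be invertible. As in their formal definition of covariance equivalence, the parameter on an edge is allowed to be zero.

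### 2.1. Covariance Equivalence

G **fits** a positive definite matrix Σ if some SEM with path diagram G has covariance matrix Σ. Two diagrams are **equivalent** if the sets of matrices that they fit have the same closure. This is slightly weaker than exact covariance equivalence, but it guarantees that the two likelihoods have the same supremum for every non-singular sample covariance matrix.

G is **saturated** if it fits every positive definite matrix outside a set of Lebesgue measure zero. The set of matrices that G fits is semialgebraic, so a diagram that is not saturated fails on an open set. Thus G is saturated if and only if it is equivalent to a complete directed acyclic graph.

For an example, take the directed edges in Figure 1, and join every other pair of variables by a double-headed arrow.

$$X\to A_i\to B_i\to C_i\to Y\quad(i=1,\dots,k),\qquad Y\to A_0\to B_0\to C_0\to X$$

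**Figure 1**

This diagram is complete and has k feedback loops. It will follow from Theorem 2 that it is saturated when k is even, and not when k is odd. So the model with one loop can be refuted by data, the model with two loops cannot, and the model with three loops can.

Acyclic diagrams with at most one edge per pair are identified almost everywhere by rational formulas (Brito and Pearl 2002), and consequently the complete ones are saturated. When feedback is allowed, Améndola et al. (2020) show that diagrams with at most one edge per pair still have the expected dimension, and they give a sufficient condition for equivalence. A complete diagram therefore imposes no equality constraint. However, diagrams without latent variables can impose inequalities (van Ommen and Mooij 2017), and a directed cycle typically has two parameter solutions rather than one (Drton, Foygel and Sullivant 2011). We know of no earlier example of a saturated complete diagram with feedback.

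### 2.2. Replacement Rules

Stelzl (1986) and Lee and Hershberger (1990) generate equivalent models by reversing edges, or by exchanging them for correlated errors. They give sufficient conditions for such a step to preserve equivalence. Spirtes et al. (1998) observe that searching for a sequence of these steps might be slow. Two prior questions are whether the permissible steps can be recognized efficiently, and whether they can be justified by simple changes of parameters.

For directed acyclic graphs both answers are yes (Chickering 1995). For acyclic diagrams with at most one edge per pair, van Ommen (2024) decides in randomized polynomial time whether two diagrams impose the same equality constraints. Dörfler et al. (2024) prove hardness results for identification when a particular covariance matrix is part of the input. In the problems considered here, the input consists of the diagrams alone.

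## 3. Complete Path Diagrams and Balanced Sets of Edges

Let G be complete. The errors of u and v are required to be uncorrelated exactly when a directed edge joins u and v. So G fits Σ if and only if the equations

$$\big[(I-\Lambda)\,\Sigma\,(I-\Lambda)^T\big]_{uv}=0\qquad\text{for each edge }u\to v\tag{1}$$

have a real solution Λ for which $I-\Lambda$ is invertible. (See Foygel, Draisma and Drton 2012 for this formulation.) There is one equation, and one unknown, for each directed edge.

A **loop** is a directed cycle with no repeated vertex. A set of directed edges is **balanced** if, at every vertex, as many of its edges enter as leave. Equivalently, it is a union of edge-disjoint loops. Let **b(G)** be the number of balanced sets, including the empty set. In Figure 1, b(G) = k + 1.

G has **no short cycles** if its directed edges, with their directions ignored, form no cycle of length less than seven.

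**Theorem 1:** Let G be a complete path diagram with no short cycles.

(i) For every Σ outside a proper algebraic subset, (1) has exactly b(G) complex solutions, and $I-\Lambda$ is invertible for each of them.

(ii) When the covariances are treated as indeterminates, a solution of (1) generates an extension of degree b(G) of the field $\mathbb C(\Sigma)$ of rational functions.

(iii) If b(G) is odd, then G is saturated.

For the converse we use the following family. Let H be a directed multigraph with no edge from a vertex to itself. The **stretched diagram** G(H) has a variable $X_v$ for each vertex v of H, and a chain

$$X_u\to A_e\to B_e\to C_e\to X_v$$

for each edge e from u to v. All other pairs of variables are joined by double-headed arrows. G(H) is complete and has no short cycles. Its loops and balanced sets correspond one-to-one to those of H. A **feedback block** of H is a strongly connected component that contains a loop.

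**Theorem 2:** Suppose that each feedback block of H has an edge that lies on all of the loops in that block. Then G(H) is saturated if and only if each feedback block contains an even number of loops.

Two of the ideas behind Theorem 1 are classical. The use of an odd intersection number to produce real solutions of bilinear equations goes back to Behrend (1939). The correspondence between balanced sets and the terms of a product over the edges of a graph is used by Alon and Tarsi (1992).

Two further things have to be shown for path diagrams. First, the equations share covariances, so solutions might always lie at infinity or lack a reduced form. Second, for the converse, equations with no real solution have to be produced by a positive definite Σ.

## 4. Applications

### 4.1. Translating Parameters Between Equivalent Diagrams

The parameters of a directed acyclic graph are regression coefficients and residual variances, and so are rational functions of Σ. One might hope to reach the parameters of any equivalent diagram by a sequence of rules, each of which solves a linear or quadratic equation, or at least one of bounded degree. This is impossible, however long the sequence is.

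**Theorem 3:** For every odd prime p there is a saturated complete path diagram with O(log p) variables in which some linear coefficient has degree p over $\mathbb C(\Sigma)$. That coefficient cannot be expressed in the parameters of a complete directed acyclic graph using arithmetic operations and roots of polynomials of degree less than p.

### 4.2. Testing a Single Replacement

Theorem 2 shows that the effect of a change to a diagram can depend on the parity of the number of paths between two variables. That parity is easy to compute. With less restricted feedback, the question is hard.

**Theorem 4:** From a Boolean circuit φ one can construct, in polynomial time, complete path diagrams G and G′ in which each variable has at most two parents and two children, such that:

(i) G′ is obtained from G by replacing one directed edge with a double-headed arrow;

(ii) G is saturated;

(iii) if φ has an odd number of satisfying assignments, then G′ is saturated;

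(iv) if φ has no satisfying assignment, then G′ is not saturated.

**Corollary:** Unless NP = RP, no polynomial time algorithm decides whether a single replacement in such a diagram preserves equivalence, or whether such a diagram is saturated. Unless coNP ⊆ NP/poly, inequivalence of such diagrams cannot always be certified by a witness of polynomial size that is checkable in polynomial time.

An adjacency, an unshielded collider, or a d-separation relation on which two diagrams disagree is a witness of this kind. So, under the second assumption, no list of further efficiently checkable features of this sort can make Theorem 5 of Spirtes et al. (1998) into a necessary and sufficient condition for equivalence up to closure.

## 5. Conclusion

Complete path diagrams cannot be told apart by adjacencies, d-separation, degrees of freedom, or equality constraints. Nevertheless their equivalence can depend on the parity of the number of feedback loops, can require parameter changes of exponential degree, and is NP-hard to recognize under randomized reductions.

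These results concern equivalence up to closure, and a saturated diagram may still fail to fit a set of measure zero. We have proved that an odd value of b(G) is necessary for saturation only for the diagrams in Theorem 2. We do not know whether it is necessary for every stretched diagram.

## 6. Proofs of Main Results

We first count solutions, which gives Theorem 1. We then give a method for constructing covariance matrices that a stretched diagram does not fit, and use it for Theorems 2 and 4.

Let **Fam**(v) consist of v and its parents, and let $k_v$ be the number of directed edges into v. Row v of $I-\Lambda$ is a vector $r_v$ supported on **Fam**(v), with entry 1 at v. If we drop this normalization, (1) becomes

$$r_u^T\,\Sigma\,r_v=0\qquad\text{for each edge }u\to v,\tag{2}$$

where each $r_v$ is any non-zero vector supported on **Fam**(v), taken up to scale. Thus $r_v$ ranges over a projective space of dimension $k_v$.

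We also regard $r_v$ as a linear form in indeterminates $X_a$. The left side of (2) is then obtained from the polynomial $r_ur_v$ by substituting $\Sigma_{ab}$ for $X_aX_b$. So for fixed r, the linear dependencies among the equations (2), as equations in Σ, are exactly the dependencies among these polynomials.

**Lemma 1:** Let G be complete with no short cycles, and let each $r_v$ be a non-zero complex linear form supported on **Fam**(v). Suppose that there is no edge u → v for which $r_u$ and $r_v$ are both multiples of $X_u$. Let **Z** be the set of v such that $X_v$ does not occur in $r_v$. Then the space of vectors ω satisfying

$$\sum_{u\to v}\omega_{uv}\,r_ur_v=0\tag{3}$$

is zero if **Z** is empty, and has dimension less than |**Z**| otherwise.

**Proof.** Call u *pure* if $r_u$ is a multiple of $X_u$. Call a child v of u a *copy* of u if $r_v$ is a multiple of $X_u$. Rescale these forms so that they equal $X_u$. Every copy is in **Z**, and by hypothesis no pure vertex has a copy.

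Consider an edge u → v such that u is not pure and v is not a copy of u. Then $r_u$ contains some $X_p$ with p a parent of u, and $r_v$ contains some $X_a$ with a ≠ u. Because **Fam**(u) ∩ **Fam**(v) = {u}, the monomial $X_pX_a$ occurs in $r_ur_v$.

Suppose that it also occurs in the product for an edge u′ → v′. Then p and a are joined by a path of at most three directed edges, each pointing into u′ or v′. They are also joined by p → u → v (if a = v) or by p → u → v ← a. There are no short cycles, so the two paths coincide. Hence {u,v} = {u′,v′}, and the two edges are the same. It follows from (3) that $\omega_{uv}=0$.

For each remaining edge u → v, the product $r_ur_v$ is $X_ur_v$ if u is pure, and $r_uX_u$ if v is a copy of u. So (3) becomes $\sum_v r_v\ell_v=0$, where

$$\ell_v=\sum_{\text{pure parents }u\text{ of }v}\omega_{uv}X_u+\Big(\sum_{\text{copies }w\text{ of }v}\omega_{vw}\Big)X_v .$$

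Two distinct vertices lie together in at most one set **Fam**(v). Hence no product $r_v\ell_v$ contains a monomial $X_aX_b$ with a ≠ b. In terms of coefficients,

$$r_{v,a}\,\ell_{v,b}+r_{v,b}\,\ell_{v,a}=0\qquad(a\ne b).$$

Therefore $\ell_v$ is determined by its coefficient on any one variable that occurs in $r_v$. Moreover, if $\ell_v\neq0$, then $\ell_v$ and $r_v$ contain the same variables.

Next, $X_v$ does not occur in $\ell_v$. If it did, v would have a copy, and so would not be pure. Then $X_v$ would occur in no other $\ell_w$, and the monomial $X_v^2$ in $r_v\ell_v$ could not cancel.

It follows that $\ell_v=0$ for v not in **Z**. Also $\ell_v=0$ if v is a copy of u, since otherwise $X_u$ would occur in $\ell_v$, and u would be pure.

So ω is determined by one coordinate for each v in **Z**. If v is a copy of u, the coordinate is $\omega_{uv}$. Otherwise it is the coefficient in $\ell_v$ of a fixed variable occurring in $r_v$. This proves the lemma when **Z** is empty.

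Finally, it is impossible for exactly one of these coordinates to be non-zero. If that coordinate belonged to a copy of u, then $X_u$ would occur in $\ell_u$. If it belonged to any other vertex, then exactly one term of $\sum_v r_v\ell_v$ would be non-zero. Hence the dimension is less than |**Z**|. ∴

We use two standard facts (see Shafarevich 2013).

The first is the multihomogeneous Bézout theorem. In the present case it says that if (2) has finitely many complex solutions, then their number, counted with multiplicity, is the coefficient of $\prod_v h_v^{k_v}$ in $\prod_{u\to v}(h_u+h_v)$.

The second concerns a dominant morphism between smooth irreducible complex varieties of the same dimension. Outside a proper algebraic subset of the target, the number of points in a fibre equals the degree of the extension of function fields, and the differential is invertible at each of those points.

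**Proof of Theorem 1.** Let $m=\sum_v k_v$ be the number of directed edges, and let N be the dimension of the space of symmetric matrices. Consider complex pairs (r,Σ) that satisfy (2). If Σ has no zero on its diagonal, then r satisfies the hypothesis of Lemma 1.

Fix a non-empty **Z**. The corresponding r form a set of dimension at most m − |**Z**|. For each such r that satisfies the hypothesis of Lemma 1, (2) imposes at least m − |**Z**| + 1 independent linear conditions on Σ. These pairs therefore have dimension at most N − 1. Hence, for Σ outside a proper algebraic subset, every solution of (2) has **Z** empty, and can be normalized to a solution of (1).

Let W be the set of all complex pairs (Λ,Σ) that satisfy (1). When **Z** is empty the hypothesis of Lemma 1 holds automatically, so for every Λ the m conditions on Σ are independent. Thus W is a vector bundle over $\mathbb C^m$, and is smooth and irreducible of dimension N. The part of W on which $\det(I-\Lambda)=0$ is a proper closed subset, and so lies over a proper algebraic subset of matrices Σ.

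At Λ = 0 and Σ = I, the Jacobian of (1) with respect to the unknown coefficients is minus the identity. So the projection from W to Σ is dominant. By the second fact, for general Σ there are finitely many solutions, and the projection has invertible differential at each. Since the equations defining W have independent differentials, this says that the Jacobian with respect to Λ is invertible. Each solution therefore has multiplicity one.

The Bézout coefficient counts the ways of choosing one endpoint of each directed edge so that each v is chosen $k_v$ times. Choosing every head is one way. A choice has this property if and only if the edges whose tails are chosen form a balanced set. So the coefficient is b(G). This proves (i), and the second fact gives (ii).

The real matrices in a proper algebraic subset have measure zero. For any other real positive definite Σ, the non-real solutions of (1) come in conjugate pairs. If b(G) is odd there is therefore a real solution, and for it $I-\Lambda$ is invertible. This proves (iii). ∴

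We now turn to matrices that are not fit. A product of real projective spaces is compact. So if (2) has no real solution at some positive definite Σ, then it has none throughout a neighbourhood of Σ, and G is not saturated.

A **test system** for a multigraph H consists of:

- for each vertex v, a real vector space $E_v$ of dimension $k_v+1$, and a linear form $\alpha_v$ on $E_v$;
- for each edge e from u to v, a linear form $\gamma_e$ on $E_u$, and linear forms $\beta_e$ and $\delta_e$ on $E_v$.

A **solution** of the test system is a choice of non-zero vectors $x_v\in E_v$ such that

$$\alpha_u(x_u)\,\delta_e(x_v)=\gamma_e(x_u)\,\beta_e(x_v)\qquad\text{for each edge }e\text{ from }u\text{ to }v.\tag{4}$$

**Lemma 2:** If some test system for H has no solution, then there is a positive definite Σ at which the equations (2) for G(H) have no real solution.

**Proof.** By compactness, the test system still has no solution after a small perturbation of its forms. So we may assume that $\alpha_v$, together with the $\beta_e$ for the edges e into v, is a basis of the dual of $E_v$.

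We will represent the variables of G(H) by vectors, and take Σ to be their matrix of inner products. Start with orthonormal vectors $X_v$ for the vertices, and $C_e$, $S_e$, $T_e$ for the edges. Identify $E_v$ with the span of $X_v$ and the $C_e$ for e into v, in such a way that $\alpha_v=\langle\cdot,X_v\rangle$ and $\beta_e=\langle\cdot,C_e\rangle$.

Fix an edge e from u to v, and omit the subscript e. Write

$$\gamma=\langle\cdot,g\rangle+c'\alpha_u,\qquad \delta=\langle\cdot,d\rangle+c''\beta,$$

where $g\in E_u$ is orthogonal to $X_u$, and $d\in E_v$ is orthogonal to C. Put $c=c''-c'$. By a further small perturbation of δ, we may assume that c ≠ 0. With $x=x_u$ and $y=x_v$, equation (4) reads

$$\alpha_u(x)\,\langle y,d\rangle=\big(\langle x,g\rangle-c\,\alpha_u(x)\big)\,\beta(y).\tag{5}$$

For small η > 0, let $a=c\eta^2/(1-\eta^2)$, and define

$$U=\eta(X_u+C)+\sqrt{1-2\eta^2}\;S,$$

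$$B=\eta(g+d)+\sqrt{1-\eta^2\|g+d\|^2}\;T,\qquad A=B+aU.$$

Because u ≠ v, the vectors U and B are orthonormal. Do this for every edge. Each edge has its own S and T, and a ≠ 0, so the vectors $X_v,A_e,B_e,C_e$ are linearly independent. Hence Σ is positive definite.

Suppose that (2) has a real solution. It assigns to each variable a non-zero vector in the span of that variable and its parents, and the vectors at the two ends of a directed edge are orthogonal. For the edge e, let x, q and y be the vectors assigned to $X_u$, B and $X_v$. Then $x\in E_u$, $y\in E_v$, and $q=sB+tU$ with (s,t) ≠ (0,0).

The vector assigned to A is a non-zero combination of $X_u$ and A that is orthogonal to both x and q. The vector assigned to C is a non-zero combination of B and C that is orthogonal to both q and y. Hence

$$\langle x,X_u\rangle\langle q,A\rangle=\langle x,A\rangle\langle q,X_u\rangle,\qquad
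\langle y,C\rangle\langle q,B\rangle=\langle y,B\rangle\langle q,C\rangle .$$

From the definitions,

$$\langle q,X_u\rangle=\langle q,C\rangle=\eta t,\qquad \langle q,A\rangle=s+at,\qquad \langle q,B\rangle=s,$$

$$\langle x,A\rangle=\eta\langle x,g\rangle+a\eta\,\alpha_u(x),\qquad \langle y,B\rangle=\eta\langle y,d\rangle .$$

Substituting these values gives

$$\alpha_u(x)\,s=\eta^2t\,\big(\langle x,g\rangle-c\,\alpha_u(x)\big),\qquad \beta(y)\,s=\eta^2t\,\langle y,d\rangle .$$

These two linear equations in $(s,\eta^2t)$ have a non-zero solution, so their determinant vanishes. That is equation (5). Hence the vectors assigned to the $X_v$ solve the test system, which is a contradiction. ∴

**Proof of Theorem 2.** Any two loops in a block share an edge, so a balanced set consists of at most one loop from each block. If the blocks contain $c_1,c_2,\dots$ loops, then $b(G(H))=\prod_i(1+c_i)$. If every $c_i$ is even, G(H) is saturated by Theorem 1.

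Suppose now that some block is *odd*, i.e. contains an odd number of loops. We construct a test system with no solution.

In each block choose an edge $u^*\to v^*$ that lies on all of its loops, and call it the *return edge*. For v in the block, let $p_v$ be the number of directed paths from $v^*$ to v that avoid the return edge. Then $p_{v^*}=1$, and $p_{u^*}$ is the number of loops in the block. For a vertex in no block, let $p_v=0$.

Call an edge *live* if it is a return edge, or if it lies within a block and its tail u has $p_u$ odd. The return edge is the only edge into $v^*$ from within its block. For any other v in the block, $p_v$ is the sum of $p_u$ over the edges u → v within the block. So for every v, the number of live edges into v has the same parity as $p_v$.

We give each vertex an output map $o_v:E_v\to\mathbb R^2$, and each edge e into v an input map $i_e:E_v\to\mathbb R^2$. For e from u to v, put $(\alpha_u,\gamma_e)=o_u$ and $(\beta_e,\delta_e)=i_e$. Then (4) says that $o_u(x_u)$ and $i_e(x_v)$ are linearly dependent.

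Let $E_v$ have coordinates $y_0,\dots,y_{k_v}$. Let j be the number of live edges into v, and number the edges into v so that these come first. The input map of the l-th edge is $(y_{l-1},y_l)$ if l ≤ j, and $(0,y_l)$ if l > j. There is one exception: on the return edge of an odd block, follow this map by J, the rotation of the plane through a right angle.

For $t=(t_1,t_2)$, let

$$\mu(t)=(t_1^j,\;t_1^{j-1}t_2,\;\dots,\;t_2^j,\;0,\dots,0).$$

Every homogeneous polynomial of degree j in t is a linear function of μ(t). So we can choose $o_v$ such that, for all t,

$$o_v(\mu(t))=\begin{cases}(t_1^2+t_2^2)^{(j-1)/2}\;t&\text{if } j\text{ is odd},\\ (t_1^2+t_2^2)^{j/2}\;(1,0)&\text{if } j\text{ is even}.\end{cases}$$

Suppose that there is a solution. Take the strongly connected components in an order in which edges between components go forward. Assume inductively that every output in an earlier component is a non-zero multiple of (1,0).

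If the next component is a vertex in no block, then its incoming edges force $y_l=0$ for l ≥ 1. Its output is therefore a non-zero multiple of (1,0).

If the next component is a block, consider the two linearly dependent vectors on its return edge. Choose t ≠ 0 such that both are multiples of t if the block is even, and of Jt if it is odd. In either case, the pair $(y_0,y_1)$ at $v^*$ is a multiple of t.

Now go through the block in an order compatible with its other edges. We claim that the output of v is a non-zero multiple of t if $p_v$ is odd, and of (1,0) if $p_v$ is even. Given the claim for earlier vertices, each live edge into v forces $t_1y_l=t_2y_{l-1}$, and each other edge forces $y_l=0$. So $x_v$ is a non-zero multiple of μ(t), and the claim follows from the choice of $o_v$.

In an even block, the output of $u^*$ is thus a non-zero multiple of (1,0), and it is also a multiple of t. So t is a multiple of (1,0), and the induction continues. In the first odd block, the output of $u^*$ is a non-zero multiple of t and also a multiple of Jt. This is impossible. By Lemma 2, G(H) is not saturated. ∴

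**Proof of Theorem 3.** Write p − 1 in binary, with digits $d_0,\dots,d_k$. Let H have vertices $v_0,\dots,v_k,w$. Put two edges from $v_i$ to $v_{i+1}$ for each i < k, an edge from $v_i$ to w whenever $d_i=1$, and an edge from w to $v_0$.

Every loop uses the last edge, and there are $\sum_i d_i2^i=p-1$ loops. So G(H) has O(log p) variables, and b(G(H)) = p. By Theorem 1, G(H) is saturated, and its coefficients generate an extension of $\mathbb C(\Sigma)$ of degree p. Because p is prime, some single coefficient has degree p.

The parameters of a complete directed acyclic graph lie in $\mathbb C(\Sigma)$. Successively adjoining roots of polynomials of degree less than p gives an extension whose degree is a product of integers less than p. That degree is not divisible by p, so the extension does not contain the coefficient. ∴

For Theorem 4, a **clause** R(a,b,c) on Boolean variables requires that a + b + c = 1. A variable may occur more than once in a clause.

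**Lemma 3:** Given a circuit φ with M satisfying assignments, one can construct in polynomial time a set of clauses with 2M + 1 solutions, and a variable s that is true in exactly M of them.

**Proof.** Let w be the inputs of φ. Add inputs s and s′, and form the circuit

$$(\neg s'\wedge\varphi(w))\ \vee\ (s'\wedge\neg s\wedge w=0).$$

It has 2M + 1 satisfying assignments, and s is true in M of them. Write it with NOT and AND gates.

The clause R(z,z,z′) forces z = 0 and z′ = 1. For each input or gate value a, the clause $R(a,\bar a,z)$ forces $\bar a=\neg a$. For an AND gate with inputs a and b, take new variables g, f, f′, f″ and the clauses

$$R(g,f,\bar a),\qquad R(g,f',\bar b),\qquad R(f,f',f'').$$

For each value of (a,b) these have a unique solution, and in it g = a ∧ b. Finally, if o is the output of the circuit, add R(o,z,z). ∴

**Algorithm: Construct Multigraph**

**Input** – A set of clauses. **Output** – A directed multigraph H.

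1. For each occurrence i of a variable in a clause, create vertices $P_i$ and $Q_i$. For each clause c, create vertices $T_c$ and $F_c$.

2. Arrange the occurrences of each variable in a cyclic order. Whenever i′ follows i, add the **ring edge** $Q_i\to P_{i'}$.

3. If i is the first occurrence in clause c, add $Q_i\to T_c$ and $F_c\to P_i$, and add two **twin edges**, both from $P_i$ to $Q_i$.

4. If i is the second or third occurrence in c, add $T_c\to Q_i$ and $P_i\to F_c$, and add two twin edges between $P_i$ and $Q_i$, one in each direction.

Each $T_c$ has one incoming edge, and every other vertex has two. No vertex has more than two outgoing edges.

**Proof of Theorem 4.** Apply the algorithm to the clauses of Lemma 3. Let e be a ring edge of the variable s, with head v. Let G = G(H), and obtain G′ by replacing $C_e\to X_v$ with $C_e\leftrightarrow X_v$. Then (i) holds, and so do the bounds on parents and children. Neither diagram has short cycles. The directed edges of G′ are those of G(H − e), together with a chain of three edges that lies on no loop.

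We first find the parities of b(G) and b(G′). Reversing the edges of a balanced set gives an orientation of H with the original in-degrees, and each such orientation arises exactly once. So b(G) counts these orientations, and b(G′) counts those in which e keeps its direction.

If an orientation has a pair of twin edges pointing in opposite directions, reverse both edges of the first such pair. This matches these orientations in pairs, and does not affect e. They therefore contribute nothing to either parity.

In a remaining orientation, call occurrence i *true* if both of its twin edges enter $Q_i$, and *false* if both enter $P_i$. If i is true, the in-degrees force the other two edges at $Q_i$ to leave it, and the other two edges at $P_i$ to enter it. If i is false, all four directions are the opposite.

The ring edges therefore force all occurrences of a variable to have the same value, and they keep their original direction exactly when that value is true. The vertex $T_c$ receives an edge from each true occurrence in c, and $F_c$ receives one from each false occurrence. So the remaining orientations correspond one-to-one to the solutions of the clauses. Hence

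$$b(G)\equiv 2M+1,\qquad b(G')\equiv M\pmod 2 .$$

Theorem 1 now gives (ii) and (iii).

For (iv), we define a test system for H. Let the vector at $P_i$ be $(x_0,x_1,x_2)$, with α = $x_1$. Let the vector at $Q_i$ be $(y_0,y_1,y_2)$, with α = $y_1$. At the other vertices α is arbitrary. On the two twin edges put the equations

$$x_1y_1+x_2y_2=0,\qquad x_1y_2-x_2y_1=0.$$

Each has the form (4), whichever way its edge points. Squaring and adding gives $(x_1^2+x_2^2)(y_1^2+y_2^2)=0$. Since both vectors are non-zero,

$$x_0\ne0\quad\text{or}\quad y_0\neq0.\tag{6}$$

On every other edge take δ = 0, so that (4) says that a product of two linear forms, one at each endpoint, is zero. At $P_i$ use the form $x_0$, and at $Q_i$ use $y_0$. On the three edges at $T_c$, use three pairwise independent forms on $\mathbb R^2$. On the three edges at $F_c$, use the three coordinates of $\mathbb R^3$.

Consider a solution. If $y_0\ne0$ at one occurrence of a variable, then the ring edge forces $x_0=0$ at the next occurrence, and (6) forces $y_0\ne0$ there. So for each variable one of two things happens. Either $y_0\ne0$ and $x_0=0$ at all of its occurrences, and we call it true; or $y_0=0$ and $x_0\ne0$ at all of them, and we call it false.

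At most one of the three forms at $T_c$ vanishes, so c has at most one true occurrence. At most two of the forms at $F_c$ vanish, so c has at most two false occurrences. The assignment therefore satisfies every clause.

Now delete e, and restrict the space at its head to the plane $x_0=0$. The result is a test system for H − e. Any solution of it also satisfies the deleted equation, and so yields a solution of the clauses in which s is true. If M = 0, there is no such solution.

In that case Lemma 2 gives a positive definite matrix at which the equations (2) for G(H − e) have no real solution. Extend it by making $A_e$, $B_e$ and $C_e$ uncorrelated with all other variables and of unit variance. The equations (2) for G′ include those for G(H − e), so they have no real solution either. Hence G′ is not saturated. ∴

**Proof of the Corollary.** Valiant and Vazirani (1986) give a randomized polynomial time transformation of Boolean formulas with two properties. An unsatisfiable formula remains unsatisfiable. A satisfiable formula becomes one with exactly one satisfying assignment, with probability at least the reciprocal of a polynomial in its size.

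Follow this transformation by the construction of Theorem 4. Because G is saturated, G and G′ are equivalent exactly when G′ is saturated. This never happens if the original formula is unsatisfiable, and it happens with at least inverse polynomial probability otherwise. So a polynomial time algorithm for either question would place satisfiability in RP.

With polynomially many repetitions, the probability of error is small enough that one choice of the random bits works for all formulas of a given length. Given those bits as advice, a formula is unsatisfiable if and only if all of the resulting pairs are inequivalent. Witnesses of inequivalence would then place unsatisfiability in NP/poly. ∴
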